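# Gibbs Sampling with Improper Posteriors in Large Hierarchical Models: Valid Inference Until Collapse

Claude

*Autonomous unpublished manuscript*

Key Words: Bayesian Hierarchical Models, Bernstein–von Mises Theorem, Metastability, Missing Information, Pseudo-Gibbs Chain, Variance Components.

## Abstract

A prior with infinite mass near zero variance can make a posterior improper while leaving the Gibbs sampler well defined. The output may then look healthy, but it is generally regarded as meaningless. We show that in large samples it is valid for as long as the chain survives. We treat the two-block sampler for correctly specified hierarchical exponential family models and linear mixed models, under moment, prior and design conditions, as the sample size $K$ grows. Say that the chain survives while it stays in a fixed bounded region containing the truth and keeps every variance component above $K^{-2}$. From any start in that region, a run much longer than $K^2\log^2K$ either fails to survive or, with probability tending to one, gives the Monte Carlo sums of the usual normal approximation to a proper posterior. This holds even if true variance components are at or near zero. Suppose further that the true components are positive, the region is large, and the start fits better than every model with a component removed. Then the lifetime of the chain is asymptotically exponential, and we give its scale explicitly in terms of Bayes factors. With several components this last result needs a uniqueness condition.

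## 1. Introduction

A Gibbs sampler uses only conditional distributions, so it can run when no posterior exists. Hobert and Casella (1993) showed how easily this happens in hierarchical models and called the result a *pseudo-Gibbs chain*. One of their chains still looked healthy after two million iterations, and they report a sampler that was used for nearly two years before it failed. They concluded that such output is meaningless, and that it is most dangerous when it looks reasonable. They also asked what its Monte Carlo sums converge to.

For example, take the hierarchy

$$Y_i|p_i\sim Binomial(n,p_i),\qquad p_i|s_1,s_2\sim Beta(s_1,s_2),\qquad i=1,\ldots,K,\tag{1.1}$$

with a flat prior on $(s_1,s_2)$. The spread of the $p_i$ is measured by $v=n/(s_1+s_2)$. As $v\to0$ the likelihood has a positive limit and the prior has infinite mass, so the posterior is improper for every data set. If the chain collapses to $v\approx0$, the user sees that something is wrong. The feared outcome is a chain that does not collapse and quietly reports a wrong answer.

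We prove that this outcome disappears as $K$ grows, for the two-block sampler in both classes of models studied by Hobert and Casella (under the conditions of Sections 3 and 4). Theorem 1 shows that a long run which survives reproduces the normal approximation to a proper posterior. The asymptotic probability that the chain survives and its 95% interval misses the truth is therefore at most 5%. Theorem 2 gives the limiting law of the lifetime when the true variance components are positive.

Earlier work has mostly sought to exclude improper posteriors (Natarajan and McCulloch 1995; Sun, Tsutakawa and He 2001; Román and Hobert 2012), or has studied the chain for fixed data as the run length tends to infinity. In that limit the chain is not positive recurrent (Hobert and Casella 1996), although embedded proper posteriors can sometimes be recovered (Gelfand and Sahu 1999) and ratio estimates may converge (Athreya and Roy 2014). The informal explanation that the chain looks healthy because it is slow to find the region near zero goes back to Hobert and Casella (1996).

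The closest large-sample results are those of Kamatani (2014) and Ascolani and Zanella (2024), who obtain normal limits for two-block samplers. They require a proper posterior, an interior true parameter and a suitably chosen start. Theorem 1 needs none of these, at the price of a longer run, and it covers all longer runs up to collapse simultaneously. We know of no earlier formula for the lifetime.

Section 2 states the general results. Sections 3 and 4 apply them to exponential family models and linear mixed models. Section 5 examines the one-way model, and Section 6 contains conclusions.

## 2. Pseudo-Gibbs Chains in Large Samples

Divide the unknowns into a block $\theta$, whose dimension may grow with $K$, and a block $\lambda=(v_1,\ldots,v_r,\omega)$ of fixed dimension $d$. The $v_j$ are variance components and $\omega$ ranges over an open rectangle $\Omega$. Write $\Lambda=(0,\infty)^r\times\Omega$, $\bar\Lambda=[0,\infty)^r\times\Omega$ and $\underline v=\min_jv_j$. After integrating out $\theta$, the unnormalized posterior is

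$$\Pi(\lambda)=e^{K\ell_K(\lambda)}\pi(\lambda),\qquad \pi(\lambda)=\pi_0(\lambda)\prod_{j=1}^rv_j^{-(a_j+1)},\qquad a_j\ge0,\tag{2.1}$$

where $\pi_0$ is positive and continuously differentiable on $\bar\Lambda$. The log likelihood $K\ell_K$ will be continuous up to $v_j=0$, so $\Pi$ has infinite integral.

The sampler draws $\theta$ given $\lambda$ and then $\lambda$ given $\theta$, producing $\lambda^{(0)},\lambda^{(1)},\ldots$. We assume that the second conditional is proper for almost every $\theta$. We assume that the first, $p(\theta|\lambda)$, is an exponential family whose natural parameter is a smooth function of $\lambda$ and is interior to the natural parameter space. Dependence on the data is suppressed. The *missing information* about the $i$th coordinate of $\lambda$ is

$$I_i(\lambda)=\mathrm{Var}\{\partial_i\log p(\theta|\lambda)\mid\lambda\}.$$

A *box* is a compact rectangle in $\bar\Lambda$ in which each $v_j$ ranges down to zero. Its *outer sides* are its faces other than the $\{v_j=0\}$. We use two conditions.

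(i) On each box, $\ell_K\to\ell$ uniformly together with two derivatives. The function $\ell$ is maximized at $\lambda_0\in\bar\Lambda$, where $\nabla\ell=0$ and $\mathcal I=-\nabla^2\ell$ is positive definite. At every other point, $\ell$ has a positive derivative in some direction that stays in $\bar\Lambda$.

(ii) On each box, $I_j\le CK/v_j^2$ for $j\le r$, and $I_i\le CK/\underline v^2$ for $i>r$.

These conditions concern a fixed sequence of data sets. For random data, we say that they hold *in probability* if every subsequence has a further subsequence along which they hold almost surely. The conclusions below then hold in probability.

Fix a box $B$ that contains $\lambda_0$, not on an outer side. Fix $\kappa>1$, put $\epsilon=K^{-\kappa}$, and define the *lifetime* $\tau$ by

$$D=\{\lambda\in B:\underline v>\epsilon\},\qquad\tau=\min\{n:\lambda^{(n)}\notin D\}.$$

Let $\hat\lambda$ maximize $\ell_K$ on $B$, and let $\Phi$ be the $N(\hat\lambda,(K\mathcal I)^{-1})$ distribution. The start $\lambda^{(0)}$ is any point of $D$ and may depend on $K$ and the data. Put $\Delta=K\{\ell_K(\hat\lambda)-\ell_K(\lambda^{(0)})\}$, which is always $O(K)$.

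**Theorem 1.** Assume (i) and (ii), and let $n_K/\{K(\Delta+\log K)\log^2K\}\to\infty$. For any measurable functions $g_K:\mathbb R^d\to[0,1]$ and any $\delta>0$,

$$P\left(\Big|\frac1n\sum_{k=0}^{n-1}g_K(\lambda^{(k)})-\int g_K\,d\Phi\Big|>\delta\ \text{ for some } n \text{ with } n_K\le n\le\tau\right)\to0.\tag{2.2}$$

If $\sqrt K\min_j\hat v_j$ is bounded, then $P(\tau\ge n_K)\to0$.

Proof. See the Appendix.

Taking $g_K(\lambda)=P(\theta_1\in A|\lambda)$ covers the usual Rao–Blackwellized estimates. The last assertion says that the chain does not survive when a variance estimate is within a bounded number of standard errors of zero, which is where the normal approximation would fail.

**Corollary 1.** Let the data be generated at $\lambda_K\to\lambda_0$. Suppose that (i) and (ii) hold in probability and that

$$\sqrt K\,\nabla\ell_K(\lambda_K)\to N(0,\mathcal I)\quad\text{in distribution}.\tag{2.3}$$

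Let $n_K/(K^2\log^2K)\to\infty$. For a given coordinate of $\lambda$, form the equal-tailed $1-\alpha$ interval from the first $n$ values of the chain. The probability, over data and chain, that this interval misses the true value for some $n$ with $n_K\le n\le\tau$ is at most $\alpha+o(1)$.

To determine the lifetime we need numbers $q_j$ of exact order $K$, and statistics $\tilde v_j(\theta)\ge0$, with the following properties.

(iii) For each box and each $R$, uniformly where $v_j\le R/K$, and for every $m\ge2$,

$$v_j^2I_j\sim\frac{q_j}2,\qquad E\Big[\Big(\frac{\tilde v_j}{v_j}-1\Big)^2\Big|\lambda\Big]\sim\frac2{q_j},\qquad E\Big[\Big|\frac{\tilde v_j}{v_j}-1\Big|^m\Big|\lambda\Big]=O(K^{-m/2}).$$

(iv) For each box and each $A$, there is an $x\in(0,1)$ such that $P(\tilde v_j<xv_j|\lambda)\le e^{-AK}$ on the box for large $K$.

(v) For each $A$ and every sufficiently large box $B$, we have $\ell\le-A$ outside $B$ and, for large $K$,

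$$\int_{\Lambda\setminus B}\big[1\{\underline v>\epsilon\}+P(\min_j\tilde v_j>\epsilon|\lambda)\big]\Pi(\lambda)\,d\lambda\le e^{-AK}.$$

Suppose that $\lambda_0\in\Lambda$. Let $\ell^*$ be the maximum of $\ell$ on $\{\underline v=0\}$, and call a maximizer a *gate*. A gate has exactly one $v_j$ equal to zero, and $\partial_j\ell>0$ there, since otherwise it would contradict (i).

For each face $\{v_j=0\}$ that contains a gate, let $\Pi_j=\lim_{v_j\to0}v_j^{a_j+1}\Pi$. This is the unnormalized posterior of the model without component $j$. Let $M_j$ be its integral over the corresponding face of $B$, with the other $v_i>\epsilon$, and let $M=\int_D\Pi$. Thus $M/M_j$ is a Bayes factor computed with truncated priors. Let $S_j$ be the score $K\partial_j\ell_K$ at a maximizer of $\ell_K$ on that face. Define

$$\frac1T=\sum_j\frac1{T_j},\qquad T_j=\frac{q_j\gamma_j}{2}\,\frac M{M_j},\qquad\gamma_j=\begin{cases}\Gamma(a_j)\,S_j^{-a_j}&a_j>0,\\ \log\{1/(\epsilon S_j)\}&a_j=0,\end{cases}\tag{2.4}$$

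where the sum is over the faces that contain a gate.

**Theorem 2.** Assume (i)–(v), that $\lambda_0\in\Lambda$, that no face contains two gates, and that $B$ is sufficiently large. Then $\log T=K\{\ell(\lambda_0)-\ell^*\}+o(K)$, and for every $t>0$,

$$P(\tau>tT)=e^{-t}P(\tau>K^3)+o(1).\tag{2.5}$$

If $\liminf\ell(\lambda^{(0)})>\ell^*$, then $\tau/T$ converges in distribution to a standard exponential variable, and with probability tending to one the chain leaves $D$ by sending a variance component to $\epsilon$ or below.

Proof. See the Appendix.

When all $a_j>0$, the asymptotic value of $T$ does not depend on the threshold exponent $\kappa$.

## 3. Hierarchical Exponential Family Models

Let $Y_i$ be the total of $J$ observations from a one-parameter exponential family. We assume that its cumulant function $\psi$ is finite on $\mathbb R$ and that the support of $Y_i$ has at least three points. The model is

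$$Y_i|\theta_i\sim f(y|\theta_i)=e^{\theta_iy-J\psi(\theta_i)},\qquad \theta_i|\lambda\sim G_\lambda(d\theta)\propto e^{-H(\theta,\mu)/v}\,d\theta,\qquad i=1,\ldots,K,\tag{3.1}$$

where $f$ is a density with respect to a carrier measure, $\lambda=(v,\mu)$, and

$$H(\theta,\mu)=\varphi(\theta)-\varphi(\mu)-\varphi'(\mu)(\theta-\mu).$$

We allow two choices of $\varphi$. Taking $\varphi=\psi$ gives the conjugate second stage of Hobert and Casella, with their $(\alpha,\beta)$ equal to $(\psi'(\mu),1/v)$. Taking $\varphi=\theta^2/2$ gives normal random effects. At $v=0$, $G_\lambda$ is the point mass at $\mu$. Put

$$L(y|\lambda)=\int f(y|\theta)\,G_\lambda(d\theta),\qquad W(y)=1+|y|+\big|\sup_\theta\log f(y|\theta)\big|.$$

**Proposition 1.** Let the data come from (3.1) at $\lambda_K\to\lambda_0\in\bar\Lambda$, with $\sup_KE\,W(Y_1)^{10}<\infty$. Let the prior have the form (2.1), and suppose that

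$$\int\{\min(1,v)\,L(y^*|\lambda)\}^m\,\pi(\lambda)\,d\lambda<\infty\tag{3.2}$$

for some $m>0$ and some $y^*$ interior to the convex hull of the support. Then the sampler is defined for large $K$, conditions (i)–(v) hold in probability with $q_1=K$, condition (2.3) holds, and there is only one gate.

Proof. See the Appendix.

Condition (3.2) says roughly that small $v$ is the only lasting source of impropriety. If $J\psi'(\bar\mu)=\bar y$, the score in (2.4) is the overdispersion statistic

$$S_1=\frac{\sum_i(y_i-\bar y)^2-KJ\psi''(\bar\mu)}{2\varphi''(\bar\mu)}.$$

For $a_1>0$, Laplace's method shows that $T$ is asymptotic to a constant times $K^{1/2-a_1}$ times the likelihood ratio for testing $v=0$.

The moment condition holds in each of the following examples.

<u>Example 1</u> Let Poisson rates be $Gamma(s_1,s_2)$, with prior $s_2^a\,ds_1ds_2$ and $a>-1$. Here $s_1=e^\mu/v$ and $s_2=1/v$, so $a_1=a+2$. We have $L(1|\lambda)=s_1s_2^{s_1}(s_2+J)^{-s_1-1}$, which gives $\int L(1|\lambda)^m\,ds_1\le C(s_2+J)$. Hence (3.2) holds for large $m$.

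<u>Example 2</u> In (1.1) with $n\ge2$, the flat prior is proportional to $v^{-3}e^\mu(1+e^\mu)^{-2}\,dv\,d\mu$. Thus $a_1=2$, and (3.2) holds because $L(y^*|\lambda)$ is bounded.

<u>Example 3</u> Give normal, Poisson or binomial data normal random effects, with prior $v^{-(a_1+1)}\,dv\,d\mu$. Then $\int L(y^*|\lambda)\,d\mu$ is constant and $L(y^*|\lambda)\le C\min(1,v^{-1/2})$, so (3.2) holds. The case $a_1=0$ is the familiar prior $1/v$.

The normal case of Example 3 shows that Theorem 1 can fail if $n_K=o(K)$. Let the true variance be zero and start at $(v,\mu)=(1/K,\bar y/J)$. Near this point, the increments of $\log v$ and $\sqrt K\mu$ have mean and variance $O(1/K)$. A run of length $o(K)$ therefore neither moves appreciably nor collapses. Since $\Delta=O_P(1)$ here, Theorem 1 applies to runs much longer than $K\log^3K$, so it is sharp up to logarithms for this start.

## 4. Hierarchical Linear Mixed Models

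Consider

$$\mathbf Y=\mathbf X\beta+\sum_{j=1}^r\mathbf Z_j\mathbf u_j+\mathbf e,\qquad\mathbf u_j\sim N_{q_j}(\mathbf 0,v_j\mathbf I),\qquad\mathbf e\sim N_N(\mathbf 0,\omega\mathbf I),\tag{4.1}$$

with independent random terms and $\mathbf X$ of full column rank $p$. The prior is flat in $\beta$ and proportional to $\omega^{-(b+1)}\prod v_j^{-(a_j+1)}$, with $b$ real and all $a_j\ge0$. The first block is $\theta=(\beta,\mathbf u_1,\ldots,\mathbf u_r)$.

Put $K=N-p$, and let the columns of $\mathbf R$ be an orthonormal basis for the orthogonal complement of the columns of $\mathbf X$. Define $\mathbf w=\mathbf R'\mathbf y$, $\mathbf G_0=\mathbf I$, $\mathbf G_j=\mathbf R'\mathbf Z_j\mathbf Z_j'\mathbf R$ and $\mathbf V=\omega\mathbf I+\sum v_j\mathbf G_j$. Then $K\ell_K$ is the REML log likelihood,

$$K\ell_K=-\tfrac12\log|\mathbf V|-\tfrac12Q,\qquad Q=\mathbf w'\mathbf V^{-1}\mathbf w.$$

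**Proposition 2.** Let the data come from (4.1) at $\lambda_K\to\lambda_0\in\bar\Lambda$. Suppose that, for some $c>0$,

(a) $q_j\le N/c$, and the operator norm of each $\mathbf Z_j$ is at most $1/c$;

(b) the matrix $(K^{-1}\mathrm{tr}\,\mathbf G_i\mathbf G_j)_{0\le i,j\le r}$ has all eigenvalues at least $c$;

(c) $N-\mathrm{rank}(\mathbf X,\mathbf Z_1,\ldots,\mathbf Z_r)\ge cN$.

Suppose also that $E\ell_K$ converges pointwise, as it always does along a subsequence. Then (i)–(v) hold in probability and (2.3) holds. If $r=1$, there is only one gate.

Proof. See the Appendix.

For incidence matrices, (a) allows any nested or crossed design with a bounded number of observations per level. Condition (b) makes the variance components distinguishable, and (c) provides residual degrees of freedom. For $r>1$, Theorem 2 additionally needs the absence of tied gates within a face. Theorem 1 and Corollary 1 do not.

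## 5. A Detailed Example: One-Way Random Effects

Take $k$ groups of fixed size $J\ge2$, so that Proposition 2 applies. Let $SSW$ and $SSB$ be the within and between sums of squares. The likelihood is

$$\omega^{-k(J-1)/2}(\omega+Jv)^{-(k-1)/2}\exp\Big\{-\frac{SSW}{2\omega}-\frac{SSB}{2(\omega+Jv)}\Big\}.$$

If the true ratio $\rho=v/\omega$ is positive, Theorem 2 gives

$$\log T=\frac k2\log\frac{(1+\rho)^J}{1+J\rho}+o_P(k).\tag{5.1}$$

For $J=5$ and $\rho=1$, each additional group multiplies the leading term of $T$ by about 2.3.

The apparently healthy chain of Hobert and Casella (1993, Model 2) has $k=7$, $J=5$, $a_1=1/2$ and $b=-1/2$. Their data give $SSW\approx32.9$ and $SSB\approx155.5$. Then $S_1\approx9.9$ and $M/M_1\approx9\times10^6$, so (2.4) gives $T\approx2\times10^7$. This figure is only indicative, since $k$ is small and their sampler updates the mean separately. It suggests that their run of two million iterations had about a 90% chance of surviving.

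## 6. Conclusions

For the models considered here, and in large samples, a long pseudo-Gibbs run does not fail quietly. While it survives, its Monte Carlo sums are those of the normal approximation to a proper posterior. When the true variance components are positive, its lifetime is governed by the evidence that they are not zero. This accounts for both the reasonable pictures and the sudden late failures.

The results are asymptotic and assume a correctly specified model. They concern the two-block sampler and impropriety at zero variance. They do not justify improper posteriors when there are few groups. It would be interesting to know how (2.4) changes when the hyperparameters are updated one at a time.

## Appendix

Throughout, $K$ is large, and $c$ and $C$ are positive constants that may change from line to line. Norms and inner products are those of $L^2(\Pi)$ unless stated otherwise. Let $P$ be the transition operator of the $\lambda$-chain. It is a conditional expectation composed with its adjoint, so it is self-adjoint and $0\le P\le I$. Put

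$$\mathcal E(f)=\langle f,f-Pf\rangle,\qquad P_D=1_DP1_D.$$

Call $f$ *admissible* if it is bounded and vanishes off $D$. Fix a box $B'$ that extends beyond all the outer sides of $B$.

The first lemma reads $\mathcal E$ as a Bayes risk, as in Eaton (1992) and Liu, Wong and Kong (1994). It then applies the Cramér–Rao inequality, in the spirit of Brown and Gajek (1990).

**Lemma 1.** Let $f$ be admissible. For every statistic $\tilde f(\theta)$,

$$\mathcal E(f)\le\int E\big[\{f(\lambda)-\tilde f(\theta)\}^2\big|\lambda\big]\,\Pi(\lambda)\,d\lambda.\tag{A.1}$$

There are also a function $e\ge0$ with $\int e\,\Pi=\mathcal E(f)$, and a smooth function $u$ that vanishes off $B'$ and for $\underline v\le\epsilon/2$, such that

$$(u-f)^2\le e,\qquad(\partial_ju)^2\le(I_j+C/v_j^2)\,e\ \ (j\le r),\qquad(\partial_iu)^2\le(I_i+C)\,e\ \ (i>r).\tag{A.2}$$

Proof. The right side of (A.1) is minimized by $\tilde f=E[f|\theta]$, and its minimum is $\|f\|^2-\langle f,Pf\rangle$. For this $\tilde f$, put

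$$h=E[\tilde f|\lambda],\qquad e=(f-h)^2+\mathrm{Var}(\tilde f|\lambda).$$

Then $\int e\,\Pi=\mathcal E(f)$, the function $h$ is smooth, and $(\partial_ih)^2\le I_i\,\mathrm{Var}(\tilde f|\lambda)$.

Take $u=\chi h$, where $0\le\chi\le1$ is a smooth cutoff with the required support, equal to one on $D$, with $v_j\partial_j\chi$ and $\partial_\omega\chi$ bounded. Off $D$ we have $|h|=|h-f|$. The Cauchy–Schwarz inequality now gives (A.2). □

**Lemma 2.** Assume (i) and (ii). Suppose that, along some subsequence, $f=f_K$ is admissible, $\|f\|=1$ and $K\log^2K\,\mathcal E(f)\to0$. Then $f^2\Pi-\Phi\to0$ in total variation along that subsequence.

Proof. Take $u$ from Lemma 1. By (ii),

$$\|u-f\|\to0,\qquad\|v_j\partial_ju\|^2=o(1/\log^2K),\qquad|\nabla u|^2\le CKe/\underline v^2.\tag{A.3}$$

*Step 1: $u^2\Pi$ has vanishing mass near the boundary.* Fix $j$ and $R$, and put $v=v_j$, $a=a_j$ and $v_*=R/\sqrt K$. Hold the other coordinates fixed, and let $S$ be the value of $K\partial_j\ell_K$ at $v=0$. On $(0,2v_*]$, Taylor's theorem shows that $\Pi\,dv$ is, within a factor $C_R$, a multiple of

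$$d\sigma=w(v)\,dv/v,\qquad w(v)=v^{-a}e^{Sv}.$$

Let $A>0$. If $Sv\le A$, then $w(v)\le e^Aw(t)$ for all $t\le v$, because $a\ge0$. Since $u$ vanishes at $\epsilon/2$, the Cauchy–Schwarz inequality gives, for such $v\le v_*$,

$$u(v)^2w(v)\le e^A\log(2v_*/\epsilon)\int_0^{v_*}(tu'(t))^2\,d\sigma(t).$$

Integrating against $dv/v$ over $(\epsilon/2,v_*)$ costs one more logarithm.

If $S>0$, we must also treat the region $Sv>A$. Let $\tilde u$ be $u$ multiplied by a smooth function of $v/v_*$ that equals one below 1 and zero above 2. Integrating $(\tilde u^2w)'$ gives

$$\int(Sv-a)\,\tilde u^2\,d\sigma=-2\int\tilde u\,v\tilde u'\,d\sigma.$$

Hence $\int Sv\,\tilde u^2\,d\sigma\le C\int_0^{2v_*}\{u^2+(vu')^2\}\,d\sigma$. Combining the two regions,

$$\int_0^{v_*}u^2\,d\sigma\le Ce^A\log^2K\int_0^{2v_*}(vu')^2\,d\sigma+\frac CA\int_0^{2v_*}\{u^2+(vu')^2\}\,d\sigma.$$

Integrate over the other coordinates and use (A.3). Let $K\to\infty$ and then $A\to\infty$. The mass of $u^2\Pi$ on $\{\underline v\le R/\sqrt K\}$ tends to zero for each $R$. It therefore also tends to zero for some sequence $R_K\to\infty$.

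*Step 2: the remaining mass is normal.* Let $\chi_1$ be a cutoff that vanishes for $\underline v\le R_K/(2\sqrt K)$, equals one for $\underline v\ge R_K/\sqrt K$, and has gradient $O(\sqrt K/R_K)$. Put $g=\chi_1u\sqrt\Pi$. Then $g^2-f^2\Pi\to0$ in $L^1(d\lambda)$. On the support of $g$ we have $|\nabla\log\pi|=o(\sqrt K)$ and $|\nabla u|^2\le CK^2e$. Therefore

$$\int\Big|\nabla g-\frac K2\,g\,\nabla\ell_K\Big|^2d\lambda=o(K).\tag{A.4}$$

Expand the square and integrate the cross term by parts. Since the second derivatives of $\ell_K$ are bounded,

$$\int|\nabla g|^2\,d\lambda+\frac{K^2}4\int|\nabla\ell_K|^2g^2\,d\lambda\le CK.\tag{A.5}$$

We claim that $|\nabla\ell_K(\lambda)|\ge c|\lambda-\hat\lambda|$ on $B'$. Away from $\lambda_0$ this follows from (i). Near $\lambda_0$ it follows from strong concavity, since $\hat\lambda\to\lambda_0$ and $\nabla\ell_K(\hat\lambda)\cdot(\lambda-\hat\lambda)\le0$. Thus $\int K|\lambda-\hat\lambda|^2g^2\,d\lambda\le C$. In view of the support of $g$, this forces $\sqrt K\min_j\hat v_j\to\infty$, and so $\nabla\ell_K(\hat\lambda)=0$.

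The functions $\tilde g(z)=K^{-d/4}g(\hat\lambda+z/\sqrt K)$ have $\int(|\nabla\tilde g|^2+|z|^2\tilde g^2)\,dz\le C$. By Rellich's theorem they are relatively compact in $L^2(\mathbb R^d)$. By (A.4), every limit has unit norm and satisfies $\nabla\tilde g=-\tfrac12\mathcal Iz\,\tilde g$ in distributions. Its square is therefore the $N(0,\mathcal I^{-1})$ density. □

### Proof of Theorem 1

We first smooth the start. Let $\rho$ be the uniform density on a cube in $D$ of side $\epsilon/K$ that contains $\lambda^{(0)}$. The $L^1$ norm of $\partial_ip(\cdot|\lambda)$ is at most $\sqrt{I_i}\le C\sqrt K/\epsilon$. Starting from $\rho$ therefore changes the law of $(\lambda^{(k)})_{k\ge1}$ by $O(K^{-1/2})$ in total variation. The term $k=0$ changes an average by at most $1/n$. So we may start from $\rho$, and

$$\sup(\rho/\Pi)\le K^Ce^{-K\ell_K(\lambda^{(0)})},\qquad M\le K^Ce^{K\ell_K(\hat\lambda)}.\tag{A.6}$$

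We use a Feynman–Kac bound, as in Wu (2000). Let $\delta\le1$ and $G=\pm(g_K-\int g_K\,d\Phi)-\delta$. By Lemma 2 there is an $\eta>0$ with the following property, where $s=\eta/(K\log^2K)$: every admissible unit vector $f$ with $\mathcal E(f)\le2s$ has $\int Gf^2\Pi\le-\delta/2$. Every other admissible unit vector has $\mathcal E(f)>2s$ and $\int Gf^2\Pi\le1$. In both cases Jensen's inequality gives

$$\frac{\langle f,Pf\rangle}{\int e^{-sG}f^2\Pi}\le\exp\Big\{-\mathcal E(f)+s\int Gf^2\Pi\Big\}\le e^{-s\delta/2}.$$

The positive semidefinite operator $e^{sG/2}P_De^{sG/2}$ thus has norm at most $e^{-s\delta/2}$. Consequently

$$P_\rho\Big(\tau\ge n,\ \sum_{k<n}G(\lambda^{(k)})\ge0\Big)\le\big\langle\rho/\Pi,(e^{sG}P_D)^{n-1}e^{sG}1_D\big\rangle\le K^Ce^{\Delta/2}e^{-ns\delta/2}.$$

Summing over $n\ge n_K$ proves (2.2).

For the last assertion take $g_K=1_D$. Its average is one when $n\le\tau$, whereas $\Phi(D)$ is bounded away from one. □

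### Proof of Corollary 1

Apply Theorem 1 to four half-spaces that bracket the two quantiles. Outside an event of probability $o(1)$, every interval under consideration has endpoints within $o(K^{-1/2})$ of those of the Wald interval given by $\Phi$.

By the last assertion of Theorem 1, we may also assume that all $\hat v_j>0$ whenever $\tau\ge n_K$. Then $\nabla\ell_K(\hat\lambda)=0$, so

$$\sqrt K(\hat\lambda-\lambda_K)=\mathcal I^{-1}\sqrt K\,\nabla\ell_K(\lambda_K)+o_P(1).$$

The result follows from (2.3). □

### Proof of Theorem 2

We estimate a capacity, following the potential-theoretic approach to metastability (Bovier and den Hollander 2015). Here the bottleneck is the layer $v_j=O(1/K)$ at a gate.

Choose $B$ so that (v) holds with $-A\le\ell^*-1$. Let $\nu=1_D\Pi/M$, and write $\nu(f)=\int f\,d\nu$. Laplace's method shows that $\nu-\Phi\to0$ in total variation and that $M=e^{K\ell(\lambda_0)+o(K)}$. Similarly $M_j=e^{K\ell^*+o(K)}$, and a fraction $1-o(1)$ of $M_j$ comes from any fixed neighborhood of the gate. The ratio $S_j/K$ has a positive limit, and

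$$\gamma_j\sim\int_{\epsilon/2}^\infty v^{a_j-1}e^{-S_jv}\,dv\sim\int_{\epsilon}^\infty v^{a_j-1}e^{-S_jv}\,dv.$$

The fraction of these integrals lying beyond $R/K$ is small when $R$ is large. The formula for $\log T$ follows. Put

$$\mathcal C_j=\frac{2M_j}{q_j\gamma_j},\qquad\mathcal C=\sum_j\mathcal C_j=\frac MT=e^{K\ell^*+o(K)}.$$

Near gate $j$ we write $\lambda=(v,x)$ with $v=v_j$, and we abbreviate $a_j$ and $S_j$ to $a$ and $S$.

*Step 1: a lower bound for $\mathcal E$.* We show that, uniformly over admissible $f$,

$$\nu(f)^2\le(1+o(1))\,\mathcal E(f)/\mathcal C+o(1)\,\nu(f^2).\tag{A.7}$$

Fix a small $\eta>0$. Choose $\delta$, and then a neighborhood $X_j$ of each gate within its face, so small that the following hold:

- the tubes $U_j=(0,2\delta)\times X_j$ are disjoint and lie in $B$;
- $\ell>\ell^*$ on the slab $[\delta,2\delta]\times\bar X_j$;
- $\Pi(v,x)\ge(1-\eta)\Pi_j(x)v^{-a-1}e^{(1-\eta)Sv}$ on $U_j$.

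Using (iii) for $v\le R/K$ and (ii) beyond, with $R$ large, we obtain

$$\int_{\epsilon/2}^{2\delta}\frac{I_j+C/v^2}{\Pi(v,x)}\,dv\le(1+C\eta)\frac{q_j\gamma_j}{2\Pi_j(x)}.$$

Take $u$ and $e$ from Lemma 1. For $v\le2\delta$, the Cauchy–Schwarz inequality along the line with $x$ fixed gives

$$\Pi_j(x)\,u(v,x)^2\le(1+C\eta)\frac{q_j\gamma_j}2\int_0^{2\delta}(e\,\Pi)(t,x)\,dt.$$

Let $\rho_j$ be the probability density on the slab that is proportional to $\Pi_j(x)$. It is bounded by $e^{o(K)}$, and

$$\int u^2\rho_j\,d\lambda\le(1+C\eta)\,\mathcal C_j^{-1}\int_{U_j}e\,\Pi\,d\lambda.\tag{A.8}$$

Every component of the open set $\{\ell>\ell^*\}$ contains a local maximum of $\ell$. By (i), this set is therefore connected. Choose a connected finite union $O$ of open balls, with closure in this set, that contains $\lambda_0$ and all the slabs. On $O$ we have $\Pi\ge e^{cK}\mathcal C$. Let $\bar u$ be the Lebesgue average of $u$ over $O$. The Poincaré inequality on $O$, with (ii) and (A.2), gives

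$$\int_O\{(u-\bar u)^2+(f-\bar u)^2\}\,d\lambda\le CK\int_Oe\,d\lambda\le e^{-cK}\mathcal E(f)/\mathcal C.\tag{A.9}$$

We may thus replace $u$ by $\bar u$ in (A.8), at the cost of a factor $1+\eta$ and an error $o(\mathcal E(f)/\mathcal C)$. Multiplying by $\mathcal C_j$ and summing over $j$ gives $\mathcal C\bar u^2\le(1+C\eta)\mathcal E(f)$.

The density of $\nu$ is also bounded by $e^{o(K)}$, and $\nu(O)\to1$. By (A.9),

$$|\nu(f)|\le|\bar u|+o\big(\sqrt{\mathcal E(f)/\mathcal C}\big)+\sqrt{\nu(O^c)\,\nu(f^2)}.$$

Since $\eta$ is arbitrary, (A.7) follows.

*Step 2: a test function.* Fix $\eta$, and take $R$ so large that $\gamma_j'=\int_\epsilon^{R/K}t^{a-1}e^{-St}\,dt\ge(1-\eta)\gamma_j$. For a face with a gate, put

$$F_j(v)=\frac{1\{v>\epsilon\}}{\gamma_j'}\int_\epsilon^{\min(v,R/K)}t^{a-1}e^{-St}\,dt.$$

For any other face, put $F_j(v)=1\{v>\epsilon\}$. Let $f=1_B\prod F_j(v_j)$ and $\tilde f=\prod F_j(\tilde v_j)$. We show that

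$$\mathcal E(f)\le(1+C\eta)\,\mathcal C.\tag{A.10}$$

Let $\mathcal R(\lambda)$ be the conditional expectation in (A.1). The integral of $\mathcal R\,\Pi$ outside $B$ is $o(\mathcal C)$ by (v). On $B$, condition (iii) and Markov's inequality give

$$\mathcal R(\lambda)\le C_m\min(1,\underline v/\epsilon)^m\quad\text{for every } m.\tag{A.11}$$

Hence $\int_B\mathcal R\,\pi\le K^C$, and any region where $\ell\le\ell^*-c$ contributes $o(\mathcal C)$.

By (iv), we can choose $R'>R$ so that $\mathcal R\le e^{-AK}$ when $\underline v\ge R'/K$, with $A$ as large as we wish. This region also contributes $o(\mathcal C)$.

It remains to consider $v<R'/K$ with $x$ in a small neighborhood of gate $j$. There

$$\Pi\le(1+\eta)\Pi_j(x)v^{-a-1}e^{Sv}.$$

Put $\zeta=\tilde v_j/v-1$. Consider the event that $|\zeta|\le K^{-1/4}$ and that $\tilde v_i\ge R/K$ for all $i\ne j$. By (iii) and (iv), its complement has probability $O(K^{-m})$ for every $m$. By the Cauchy–Schwarz inequality and (A.11), the complement contributes $o(\mathcal C_j)$. On the event itself,

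$$|f-\tilde f|\le(1+o(1))\,|\zeta|\,\frac{v^ae^{-Sv}}{\gamma_j'}\,1\{v\ge\epsilon/2\}.$$

Since $E[\zeta^2|\lambda]\sim2/q_j$, its contribution is at most

$$(1+C\eta)\frac{2M_j}{q_j\gamma_j'^2}\int_{\epsilon/2}^\infty v^{a-1}e^{-Sv}\,dv\le(1+C\eta)\,\mathcal C_j.$$

This proves (A.10). Note also that $\nu(f)\to1$ and $\nu(f^2)\le1$.

*Step 3: the chain started from $\nu$.* Let $\sigma$ be the spectral measure of $1_D$ for the operator $T(I-P_D)$ on $L^2(\nu)$. For $s>0$,

$$\int\frac{d\sigma(x)}{s+x}=\sup_f\big\{2\nu(f)-s\,\nu(f^2)-\mathcal E(f)/\mathcal C\big\},$$

where the supremum is over admissible $f$. By (A.7) and $\nu(f^2)\ge\nu(f)^2$, the supremum is at most $1/(s+1)+o(1)$. Multiples of the test function in Step 2 give the matching lower bound. Hence $\sigma$ converges weakly to the point mass at 1. If $n/T\to t$, then

$$P_\nu(\tau>n)=\int(1-x/T)^n\,d\sigma(x)\to e^{-t}.\tag{A.12}$$

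*Step 4: an arbitrary start.* Let $m/T\to t$, and put $g_K(\lambda)=P_\lambda(\tau>m)$ on $D$ and zero elsewhere. By (A.12), $\int g_K\,d\Phi\to e^{-t}$. Let $n$ be either $\lceil K^{5/2}\rceil$ or $K^4$, and apply Theorem 1 with $n_K=K^{9/4}$. The Markov property gives

$$\frac1n\sum_{k<n}P(\tau>k+m)=E\Big[\frac1n\sum_{k<\min(n,\tau)}g_K(\lambda^{(k)})\Big]=e^{-t}E\min(\tau/n,1)+o(1).$$

Take $m=\lfloor tT\rfloor$ and then $m=\lfloor tT\rfloor-n$. By monotonicity,

$$P(\tau>tT)=e^{-t}E\min(\tau/n,1)+o(1)$$

for both values of $n$. Up to $o(1)$, the probability $P(\tau>K^3)$ lies between the two values of $E\min(\tau/n,1)$. This proves (2.5).

Now suppose that $\liminf\ell(\lambda^{(0)})>\ell^*$. With $f$ from Step 2,

$$\mathcal E(1_D)\le2\mathcal E(f)+2\|1_D-f\|^2\le e^{K\ell^*+o(K)}.$$

The spectral formula in (A.12) gives $P_\nu(\tau\le n)\le n\,\mathcal E(1_D)/M$. For the smoothed start $\rho$, (A.6) then yields

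$$P_\rho(\tau\le K^3)\le K^3\sup(\rho/\Pi)\,\mathcal E(1_D)\to0.$$

So $\tau/T$ has the exponential limit.

Finally, start from $\nu$. By invariance of $\Pi$ and (v), the chain lies in $\{\underline v>\epsilon\}\setminus B$ at any given time with probability $o(1/T)$. By (A.12), it exits into this set with probability $o(1)$. To transfer this to the start $\lambda^{(0)}$, repeat the averaging argument above with $n=K^3$ and with $g_K(\lambda)$ equal to the probability of such an exit. □

### A criterion for (v)

Suppose that $h>0$ is continuous on $\bar\Lambda$ and tends to zero outside compact sets. Suppose also that, for some $m$, $\int\{h\min(1,\underline v)\}^m\pi<\infty$ and

$$e^{K\ell_K}\le C^Kh^{cK},\qquad e^{K\ell_K}P(\min_j\tilde v_j>\epsilon|\lambda)\le C^Kh^{cK}\min(1,\underline v)^m.\tag{A.13}$$

Then $\ell\le C+c\log h$, and the integral in (v) is at most $C^K(\sup_{\Lambda\setminus B}h)^{cK-m}$. Hence (v) holds.

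### Proof of Proposition 1

Put $\bar L(y|\lambda)=L(y|\lambda)/\sup_\theta f(y|\theta)\le1$, and normalize so that $\ell_K=K^{-1}\sum\log\bar L(y_i|\lambda)$. Convexity gives $H(\mu+x/2,\mu)\le H(\mu+x,\mu)/2$, and therefore

$$\int e^{H/(2v)}\,dG_\lambda\le2\quad\text{for all }\lambda\in\Lambda.\tag{A.14}$$

*Step 1: smoothness and (ii).* Work on a box. There $H\ge c\min(|\theta-\mu|^2,|\theta-\mu|)$ and $\bar L\ge e^{-CW}$. By (A.14), $E[e^{H/(2v)}|y,\lambda]\le2e^{CW}$. So every conditional $L^m$ norm of $H/v$ is $O(W)$.

Derivatives of $H/v$ of order $k\le3$ in $\lambda$ are $O(v^{-k}(1+H/v))$. Consequently both missing informations are at most $Cv^{-2}\sum W(y_i)^2$, which gives (ii). Also, derivatives of $\log L$ of order $k\le3$ are $O((W/v)^k)$. This is $O(W^9)$ when $vW^2\ge c$.

When $vW^2\le c$, with $c$ small, write $L=f(y|\mu)Z_y/Z_*$, where

$$Z_y=v^{-1/2}\int\frac{f(y|\theta)}{f(y|\mu)}\,e^{-H/v}\,d\theta,\qquad Z_*=v^{-1/2}\int e^{-H/v}\,d\theta.$$

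Split $Z_y$ with a smooth cutoff $\chi(\theta-\mu)$ that is supported in $[-1,1]$ and equals one near zero. The likelihood ratio is at most $e^{CW|\theta-\mu|}$, so the outer part and its derivatives are $O(e^{-c/v})$. With $s=\sqrt v$, the inner part is

$$\int\chi(sz)\exp\{syz-J\psi(\mu+sz)+J\psi(\mu)-z^2H_2(\mu,sz)\}\,dz,$$

where $H_2(\mu,x)=H(\mu+x,\mu)/x^2$ is smooth and positive. This integral is bounded below, smooth in $(s,\mu)$ and even in $s$. Its derivatives of order $k$ in $s$, and any fixed order in $\mu$, are $O(W^k)$.

A smooth even function $F(s)=F_1(s^2)$ satisfies $F_1'(s^2)=\frac12\int_0^1F''(ts)\,dt$ (Whitney 1943). Iterating this identity shows that $Z_y$ is smooth up to $v=0$, with derivatives of order $k$ that are $O(W^{2k})$. Likewise $Z_*$ is smooth and positive up to $v=0$.

Thus $\log\bar L$ and its first three derivatives are $O(W^9)$ on the box, and its first derivatives are $O(W^3)$. The weak law of large numbers and equicontinuity give the convergence in (i), with $\ell(\lambda)=E_{\lambda_0}\log\bar L(Y|\lambda)$. By Jensen's inequality, $\lambda_0$ maximizes $\ell$.

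The first two derivatives of $L(\cdot|\lambda)$ integrate to zero. For $v>0$ this is Fubini's theorem. At $v=0$, Taylor expansion of $f$ shows that they are linear combinations of $\theta$-derivatives of $f$ of positive order, with coefficients free of $y$. In particular,

$$\partial_\mu L=f',\qquad\partial_vL=\frac{f''}{2\varphi''(\mu)}+c_1(\mu)f'\qquad\text{at } v=0.$$

So the score has mean zero, $\nabla\ell(\lambda_0)=0$, and $\mathcal I$ is the covariance of the score at $\lambda_0$. Lyapunov's theorem gives (2.3).

*Step 2: the rest of (i).* We count sign changes, as in Karlin (1968) and Shaked (1980). Suppose that a signed measure becomes nonzero and of one sign when multiplied by a real-rooted polynomial $p$ of degree at most two. Then $p(d/dy)$ applied to its Laplace transform has no zeros. By Rolle's theorem, the transform itself has at most two zeros, counted with multiplicity. The transforms below converge on an open interval containing the support of $Y$.

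Fix $\lambda\ne\lambda_0$ and put $\xi(y)=L(y|\lambda_0)/L(y|\lambda)-1$. The rule applies to $e^{-J\psi}(G_{\lambda_0}-G_\lambda)$. Indeed, if both distributions have densities, their log ratio is a nonzero element of the span of $1,\theta,\varphi$, so it changes sign at most twice. If one is a point mass, take a double root at its location. Hence $\xi$ has at most two zeros.

Let $\mathcal S$ be the span of $1$ and the two scores at $\lambda$. For $v>0$ it consists of the functions $E[u(\theta)|y,\lambda]$ with $u$ in the span of $1,\theta,\varphi$. For $v=0$ it consists of the quadratics in $y$. In either case $\mathcal S$ has dimension three, and its nonzero members have at most two zeros, counted with multiplicity. The $\mu$-score is strictly increasing in $y$. These facts also hold at $\lambda_0$. As the support has at least three points, $\mathcal I$ is positive definite.

We have $E_\lambda\xi(Y)=0$ and $\nabla\ell(\lambda)=E_\lambda[\xi(Y)\nabla\log L(Y|\lambda)]$. If $\partial_\mu\ell\ne0$, we have the required direction. Otherwise $\xi$ is orthogonal to the constants and to a strictly increasing function. It must then change sign twice, at $y_1<y_2$ say.

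A nonzero member of $\mathcal S$ vanishing at $y_1$ and $y_2$ has simple zeros there and no others. Its product with $\xi$ has one sign and nonzero mean, so $\partial_v\ell\ne0$. This settles the case $v>0$. If $v=0$, then $\xi$ is convex, and

$$\partial_v\ell=\frac{E_\lambda[(Y-y_1)(Y-y_2)\,\xi(Y)]}{2\varphi''(\mu)}>0.$$

This proves (i). On $v=0$ the function $\ell$ is strictly concave, so there is only one gate.

*Step 3: (iii) and (iv).* Write $H_i=H(\theta_i,\mu)$ and $z_i=(\theta_i-\mu)/\sqrt v$, and take

$$\tilde v=\frac2K\sum_iH(\theta_i,\bar\theta)=\frac2K\sum_iH_i-2H(\bar\theta,\mu).$$

Let $v\le R/K$. The moment condition gives $\sqrt v\max|y_i|\to0$ in probability. By dominated convergence, the conditional laws of $z_i$ and $2H_i/v$ converge to $N(0,1/\varphi''(\mu))$ and $\chi_1^2$, with all moments and uniformly in $i$. Hence $v^2I_1=\sum\mathrm{Var}(H_i/v|\lambda)\sim K/2$.

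The first derivatives of $\ell_K$ and $\log Z_*$ are bounded. Differentiating under the integral sign therefore gives

$$\frac1K\sum_iE[H_i/v\,|\lambda]=\frac12+O(v),\qquad E[\bar z|\lambda]=O(\sqrt v).$$

By independence and Rosenthal's inequality, $2\sum H_i/(Kv)-1$ has the moments required in (iii), and $\bar z$ has all $L^m$ norms $O(K^{-1/2})$. The remainder $H(\bar\theta,\mu)/v$ is at most $C\bar z^2$ when $|\bar z|\le1$, and is always at most $\sum H_i/(Kv)$. Its $L^m$ norms are therefore $O(1/K)$. This proves (iii).

On a box, $p(\theta|\lambda)$ is at most $e^{-K\ell_K}\le e^{CK}$ times the second-stage density. So it suffices to prove (iv) when the $\theta_i$ are drawn from $G_\lambda$. Pair the indices. Then $K\tilde v/(2v)$ is at least a sum of $\lfloor K/2\rfloor$ independent copies of

$$U=\{\varphi(\theta_1)+\varphi(\theta_2)-2\varphi((\theta_1+\theta_2)/2)\}/v.$$

Under $G_\lambda$, the $z_i$ are tight and have bounded densities, uniformly on the box. Also $U\ge c(z_1-z_2)^2$ on bounded sets. Hence $Ee^{-U/x}\to0$ uniformly as $x\to0$. The bound

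$$P(\tilde v<xv)\le e^{K/2}\big(Ee^{-U/x}\big)^{\lfloor K/2\rfloor}$$

now gives (iv).

*Step 4: (v).* Take $h=L(y^*|\lambda)$. The function $f(y^*|\theta)$ is bounded and vanishes as $|\theta|\to\infty$. The $G_\lambda$-mass of a fixed compact interval tends to zero as $|\mu|\to\infty$, by unimodality. It also tends to zero as $v\to\infty$ with $\mu$ bounded. So $h$ tends to zero outside compact sets.

With probability tending to one, a fixed positive fraction of the $y_i$ lie in a compact interval interior to the convex hull of the support. For such $y$, write $y=cy^*+(1-c)y'$, with $y'$ in a slightly larger interval of the same kind. Hölder's inequality gives $\bar L(y|\lambda)\le Ch^c$. This yields the first bound in (A.13).

If $\tilde v>t$, then some $H_i>t/2$. By (A.14),

$$e^{K\ell_K}P(\tilde v>t|\lambda)\le2e^{-t/(4v)}\sum_i\prod_{k\ne i}\bar L(y_k|\lambda)\le C^Kh^{cK}e^{-t/(4v)}.$$

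Taking $t=\epsilon$ gives the second bound in (A.13), and (v) follows from (3.2). The same estimate shows that $\{\tilde v>t\}$ has finite joint posterior mass for every $t>0$. So the conditional of $\lambda$ given $\theta$ is proper for almost every $\theta$. □

### Proof of Proposition 2

Conditions (a) and (b) imply that each $\mathbf G_j$ has at least $cK$ eigenvalues exceeding $c$. In particular $q_j$ is of exact order $K$. With probability tending to one, $|\mathbf w|^2\le CK$, and by (c) the residual sum of squares is at least $cK$.

On a box, $\mathbf V^{-1}$ is bounded in operator norm. So $\ell_K$ and $E\ell_K$ have bounded third derivatives, and each derivative of $\ell_K$ of order at most two has variance $O(1/K)$. This gives the convergence in (i). Condition (2.3) is the central limit theorem for Gaussian quadratic forms with bounded operator norms.

Put $\mathbf E=\mathbf V(\lambda_K)-\mathbf V(\lambda)$. By (b),

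$$(\lambda_K-\lambda)\cdot\nabla E\ell_K(\lambda)=\frac1{2K}\mathrm{tr}(\mathbf V^{-1}\mathbf E\mathbf V^{-1}\mathbf E)\ge c|\lambda_K-\lambda|^2.$$

Also $\nabla E\ell_K(\lambda_K)=0$. In the limit, $\ell$ increases strictly along every segment toward $\lambda_0$, and its Hessian there is negative definite. This proves (i). If $r=1$, then on $v_1=0$ we have $\ell=-\frac12\log\omega-c/\omega$, which has a unique maximum.

Take $\tilde v_j=|\mathbf u_j|^2/q_j$. Given $\lambda$ and the data, $\mathbf u_j/\sqrt{v_j}$ is normal with mean and covariance

$$\mathbf m_j=\sqrt{v_j}\,\mathbf Z_j'\mathbf R\mathbf V^{-1}\mathbf w,\qquad\Sigma_j=\mathbf I-v_j\mathbf Z_j'\mathbf R\mathbf V^{-1}\mathbf R'\mathbf Z_j.$$

On a box, $|\mathbf m_j|^2\le CKv_j$ and $\max(c,1-Cv_j)\,\mathbf I\le\Sigma_j\le\mathbf I$. The lower bound $c$ holds because the joint precision matrix of the standardized random effects is bounded. Hence

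$$v_j^2I_j=\tfrac12\mathrm{tr}\,\Sigma_j^2+\mathbf m_j'\Sigma_j\mathbf m_j=\tfrac12q_j+O(Kv_j),\qquad E[\tilde v_j/v_j|\lambda]=1+O(v_j).$$

The error vector $\mathbf e$ has conditional mean $\omega\mathbf R\mathbf V^{-1}\mathbf w$ and covariance at most $\omega\mathbf I$. So the missing information about $\omega$ is $O(K)$. These facts give (ii). Since $\mathrm{Var}(\tilde v_j/v_j|\lambda)=4v_j^2I_j/q_j^2$, they also give (iii), with the higher moments supplied by Rosenthal's inequality after diagonalizing $\Sigma_j$.

The density of $\mathbf u_j/\sqrt{v_j}$ is at most $C^{q_j}$. A ball of squared radius $xq_j$ has volume at most $(2\pi ex)^{q_j/2}$. This gives (iv).

Everywhere in $\Lambda$ we have $|\mathbf m_j|^2\le Q$ and $\Sigma_j\le\mathbf I$. By Markov's inequality,

$$P(\min_j\tilde v_j>\epsilon|\lambda)\le C_m\epsilon^{-m}(1+Q)^m\min(1,\underline v)^m.$$

Moreover,

$$Q\ge cK/\omega,\qquad|\mathbf V|\ge\omega^K\big(1+c\max_jv_j/\omega\big)^{cK},\qquad(1+Q)^me^{-Q/2}\le C_me^{-Q/4}.$$

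Thus (A.13) holds with $h=(\omega+1/\omega+\max_jv_j)^{-1}$. For large $m$, $\{h\min(1,\underline v)\}^m$ is integrable against the prior. This proves (v). □
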